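# A Complexity Dichotomy for Lifted Tableau Cuts in 0-1 Mixed Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richard, de Farias and Nemhauser obtain a violated facet of a knapsack relaxation of a simplex tableau row in quadratic time, by lifting the nonbasic variables in one particular order. We determine which other orders are tractable. For every fixed pattern of blocks of up-lifted, down-lifted and continuous variables, computing the exact cut is NP-hard if the pattern contains one of five explicit patterns of length four, and polynomial otherwise. Hardness needs only one continuous variable and holds even if the order inside each block may be chosen freely. In particular, the order of Richard et al. becomes NP-hard when two of its blocks are exchanged, or when the threshold separating two of its blocks may be lowered.

## 1 Introduction

Gomory's mixed integer cut [3] is read from a row of the simplex tableau by a formula. Sequential lifting, which goes back to Padberg [11] and Wolsey [15], produces facets, but it solves an optimization problem for every coefficient. Zemel [16] showed that these problems are easy when a minimal cover is up-lifted. Building on this and on their theory of continuous lifting [13,14], Richard, de Farias and Nemhauser [12] computed in $O(n^2)$ operations a violated facet of the knapsack relaxation of a fractional tableau row, and embedded these cuts in a finite algorithm. Their convergence proof uses only the signs of the lifting coefficients, so it applies to other lifting orders as well. They keep to a single order and remark that others may be expensive. In this paper we classify all fixed block orders, and we find that theirs lies on the boundary of tractability.

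We first describe the relaxation. Let $v_0$ be a fractional basic 0-1 variable, and complement the nonbasic variables $v_1,\dots,v_n$ so that they are currently zero. After clearing denominators, the relaxed row is

$$a v_0+\sum_{j=1}^n r_jv_j\le f, \tag{1}$$

with integer data, $0<f<a$ and $r_j\ne0$. Each $v_j$ ranges over $\{0,1\}$ or $[0,1]$. We put $r_0=a$, denote the set of solutions by $S$, and let $P=conv(S)$. We write $z^+=\max\{z,0\}$.

Suppose the variables are lifted in the order $1,\dots,n$, and let $S_j=\{v\in S\mid v_i=0\ \forall i>j\}$. Fix a scale $\pi_0>0$, and let $\pi_j$ be the largest number for which $\sum_{i\le j}\pi_iv_i\le0$ is valid for $S_j$. These numbers are finite exactly when every 0-1 variable satisfies

$$r_j\le f+\sum_{i<j}(-r_i)^+\qquad(j\ge1). \tag{2}$$

We then call the order *admissible*, and we call $\pi v\le0$ its *lifted cut*.

Continuous variables with $r_j>0$, the set $N_0$ of [12], have no effect on lifting (Lemma 2) and are omitted. Three types remain.

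| Type | Variables | Name in [12] |
|---|---|---|
| U | 0-1 with $r_j>0$ (up-lifted) | $M_0$ |
| D | 0-1 with $r_j<0$ (down-lifted) | $M_1$ |
| C | continuous with $r_j<0$ | $N_1$ |

An order *follows* a word $w=w_1\cdots w_k$ over these letters if it splits into $k$ consecutive, possibly empty, blocks such that all variables of block $i$ have type $w_i$. Admissibility does not depend on the order inside the blocks.

**Theorem 1.** *Fix a word $w$, and consider the five words*

$$\mathrm{CDUD},\quad \mathrm{DCUD},\quad \mathrm{DUCD},\quad \mathrm{CUDU},\quad \mathrm{DUCU}. \tag{3}$$

*(i) If none of them is a (not necessarily contiguous) subsequence of $w$, then the lifted cut of every admissible order that follows $w$ can be computed in polynomial time.*

*(ii) Otherwise, computing the lifted cut is NP-hard. This holds even if there is only one continuous variable and the algorithm may choose the order inside each block.*

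The order of [12] is $M_1,M_0^<,N_1,N_0,M_0^>$. Here $M_0^<$ consists of the members of $M_0$ that satisfy (2) once $M_1$ has been lifted, and $M_0^>$ of the others. It is therefore a tractable special case of the hard word DUCU.

The closest earlier result is due to Chen and Dai [2]. Answering a question of Gu, Nemhauser and Savelsbergh [4], they proved that lifting a cover of a 0-1 knapsack in an arbitrary prescribed order is NP-hard. Their order alternates between up- and down-lifting an unbounded number of times. Without continuous variables this is unavoidable unless P = NP (Proposition 1), whereas with one continuous variable four blocks suffice. Hartvigsen and Zemel [6] proved that testing the validity of a lifted cover with arbitrary coefficients is coNP-complete. Our reductions also pass through a validity test, but for an inequality that lifting must return whenever it is valid.

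The algorithms behind part (i) are largely known. They are dynamic programming [4,13,16] and the superadditive lifting of Marchand and Wolsey [8], and we verify that they cover every remaining word. Related families of tableau cuts were tested by Narisetty, Richard and Nemhauser [9]. We know of no earlier hardness result for these cuts with a bounded number of blocks.

Section 2 gives a criterion for recognizing the lifted cut. Sections 3 and 4 prove the two parts of Theorem 1. Section 4 also shows that it is NP-hard to find a facet of $P$ that dominates Gomory's cut. Section 5 shows that, under the Strong Exponential Time Hypothesis (SETH), the exponent in part (i) must grow with the number of alternations between D and U.

## 2 Recognizing the Lifted Cut

Every inequality (1) arises from an optimal tableau, since $v^*=(f/a,0,\dots,0)$ is the unique maximizer of $rv-\sum_{j\ge1}v_j$ over the linear relaxation of $S$. We may therefore work with (1) alone. We denote the unit vectors by $e_j$.

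Given an order and a vector $p$ with $p_0>0$, a *witness* for the variable $v_j$, $j\geq 1$, is a point $v\in S_j$ with $v_j>0$ and $pv=0$. If every variable has a witness, the order is admissible.

**Lemma 1.** *The inequality $pv\le0$ is the lifted cut with $\pi_0=p_0$ if and only if it is valid for $S$ and every variable has a witness. The lifted cut satisfies $\pi_jr_j\ge0$, has polynomial encoding length when $\pi_0=1$, and defines a facet when $P$ is full-dimensional.*

*Proof.* The coefficient $\pi_j$ is the minimum of $-\sum_{i<j}\pi_iv_i/v_j$ over the vertices of $conv(S_j)$ with $v_j>0$, and a minimizer is a witness. Conversely, suppose $p_i=\pi_i$ for $i<j$. Validity gives $\pi_j\ge p_j$, and a witness gives $\pi_j\le p_j$.

If $r_j>0$, setting $v_j$ to zero preserves feasibility, so $\pi_j\ge0$. If $r_j<0$, then $e_j\in S$, so $\pi_j\le0$. Finally, the minimizing vertices have polynomial encoding length and determine $\pi_1,\dots,\pi_n$ through a nonsingular triangular system. Together with the origin they are $n+1$ affinely independent tight points. □

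**Lemma 2.** *If $\pi_j=0$, then deleting $v_j$ and replacing $f$ by $f+(-r_j)^+$ gives a row of the form (1) with the same remaining lifting coefficients. Moreover, $\pi_j=0$ if $0<r_j\le f$, or if $v_j$ is continuous and $r_j>0$.*

*Proof.* The new feasible set is the projection of $S$ along $v_j$, so validity and witnesses carry over. The new right-hand side is less than $a$, since otherwise $e_0$ would be feasible and would violate the cut. Now apply Lemma 1. In the last two cases $\pi_j\ge0$ and a positive multiple of $e_j$ lies in $S$, so $\pi_j=0$. □

*Example 1.* Consider

$$5v_0-5v_1-5v_2+11v_3-5v_4-7v_5-7v_6\le2,$$

where only $v_4$ is continuous. The natural order follows DUCD and yields

$$3v_0-3v_1-3v_2+6v_3-5v_4-4v_5-5v_6\le0 .$$

Whichever of $v_5,v_6$ is lifted first receives $-4$. They cannot both receive $-4$, because of the feasible point $e_0+e_3+e_5+e_6$. In Section 4 we show that such conflicts in the last block are hard to detect. □

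## 3 Polynomial Lifting Orders

In this section we prove Theorem 1(i). By (2), the variables of an initial U block satisfy $r_j\le f$, so Lemma 2 removes them. We may thus assume that $w$ does not begin with U. As usual, a star denotes any number of repetitions.

**Lemma 3.** *A word that does not begin with U and contains none of the words (3) has one of the forms*

$$\text{(I)}\ \{\mathrm D,\mathrm U\}^*\mathrm C^*,\qquad \text{(II)}\ \{\mathrm C,\mathrm D\}^*\mathrm U^*\mathrm C^*,\qquad \text{(III)}\ \{\mathrm C,\mathrm U\}^*\{\mathrm C,\mathrm D\}^*.$$

*Proof.* If no D precedes a U, the word has form (III). Otherwise let $i$ be the position of the first D, and $j$ that of the first U after it. No C after position $j$ precedes a U, because DUCU is excluded.

Suppose the last D comes after position $j$. A C anywhere before it would create CDUD, DCUD or DUCD. Hence the word has form (I).

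Suppose instead that no D comes after position $j$. Then the suffix starting at $j$ has the form $\mathrm U^*\mathrm C^*$. A U before position $j$ would lie before position $i$, so the word would begin with C and contain CUDU. Hence the word has form (II). □

### 3.1 Words of Form (I)

**Proposition 1.** *Fix $k\geq 1$. An admissible order with $k$ blocks of 0-1 variables can be lifted in $O(n^k)$ arithmetic operations. Any continuous variables that follow can be lifted in polynomial time.*

*Proof.* Take $\pi_0=1$. Let $W(t)$ be the minimum of $rv$ over the 0-1 vectors that are supported on the 0-1 variables lifted so far, including $v_0$, and satisfy $\pi v=t$. It is $\infty$ if there is no such vector. The next 0-1 variable receives the integer

$$\pi_j=-\max\{t\mid W(t)\le f-r_j\},$$

and $W(t)$ is then replaced by $\min\{W(t),W(t-\pi_j)+r_j\}$.

Let $B_i$ be the sum of the absolute values of the coefficients after block $i$, with $B_0=1$. The absolute value of a new coefficient is at most the total of those of the opposite sign. By Lemma 1, all of these precede its block. Hence $|\pi_j|\le B_{i-1}$ in block $i$, and $B_i\le(n+1)^i$.

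In block $k$ only the entries with $|t|\le B_{k-1}$ are needed. Updating them reads only entries that lie in this range or are infinite. Each variable therefore costs $O(n^{k-1})$ operations.

For the continuous variables, we compute the whole table $W$. Let $J$ index the continuous variables lifted before $v_j$. Substituting $u=1/v_j$ and $u_i=v_i/v_j$ shows that $\pi_j$ is the least value, over all $t$ with $W(t)<\infty$, of the linear program

$$\min\Big\{-tu-\sum_{i\in J}\pi_iu_i\ \Big|\ (W(t)-f)u+\sum_{i\in J}r_iu_i+r_j\le0,\ \ 0\le u_i\le u,\ \ u\ge1\Big\}.$$

There are polynomially many such programs, and they have polynomial size by Lemma 1. □

### 3.2 Words of Form (II)

For forms (II) and (III) we use the continuous cover and reverse cover inequalities of [8]. We must check that they are the exact lifted cuts although the continuous variables are bounded and are released gradually.

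Given $a_1\ge\dots\ge a_m\ge\mu>0$, let $A_h=a_1+\dots+a_h$ and

$$g(z)=\min_{0\le h\le m}\big\{\mu(h-1)+(z+\mu-A_h)^+\big\}. \tag{4}$$

The next lemma is known [5,8]. We include a short proof.

**Lemma 4.** *We have $g(0)=0$ and $g(z_1)+g(z_2)\le g(z_1+z_2)$ for $z_1,z_2\ge0$.*

*Proof.* Put $Q_h=A_h-h\mu$ for $h\le m$ and $Q_h=Q_m$ for $h>m$. This sequence is nondecreasing and concave with $Q_0=0$, hence subadditive. Also

$$g(z)=\min_{h\ge0}\max\{\mu(h-1),\,z-Q_h\}.$$

In particular $g(0)=0$ and $g(z)\ge0$ for $z\geq 0$. Let $h_i=\lceil g(z_i)/\mu\rceil$. Since $\mu(h_i-1)<g(z_i)$, we have $z_i-Q_{h_i}\ge g(z_i)$. If $\mu(h-1)<g(z_1)+g(z_2)$, then $h\le h_1+h_2$, and therefore $z_1+z_2-Q_h\ge g(z_1)+g(z_2)$. □

**Proposition 2.** *An admissible order that follows a word of form (II) can be lifted in polynomial time.*

*Proof.* We begin as in Theorem 2 of [12]. Starting from $\lambda=a-f$, scan the initial C and D variables.

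- If $|r_j|<\lambda$, put $j$ in a set $Z$ and decrease $\lambda$ by $|r_j|$.
- If $|r_j|\ge\lambda$ and $v_j$ is 0-1, put $j$ in a set $L_0$.
- If $|r_j|\ge\lambda$ and $v_j$ is continuous, call this variable $y^*$ and stop.

Since $\lambda$ stays positive, $v_0\le\sum_{j\in L_0}v_j$ is valid when all variables outside $\{0\}\cup Z\cup L_0$ are zero. A witness for $j\in Z$ is $e_j$, and a witness for $j\in L_0$ is $e_0+e_j+\sum_{i\in Z,\,i<j}e_i$. Thus the members of $Z$ have coefficient zero, and we delete them by Lemma 2. For the new row, $\lambda=a-f$ again. If no $y^*$ was found, the remaining order follows DUC and Proposition 1 applies.

Otherwise let $L$ index the D variables with $|r_j|\ge\lambda$, and let $R$ index the other variables with $r_j<0$. The first variable in $R$ is $y^*$. Define $g$ from $\mu=\lambda$ and the numbers $|r_j|$, $j\in L\cup\{0\}$. We claim that the lifted cut is

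$$\lambda v_0-\lambda\sum_{j\in L}v_j+\sum_{j\in R}r_jv_j+\sum_{j\text{ of type U}}g(r_j)v_j\le0. \tag{5}$$

Put $d_0=1-v_0$ and $d_j=v_j$ for $j\in L$. Let $h=\sum d_j$, $s=\sum_{j\in R}|r_j|v_j$ and $z=\sum_{\mathrm U}r_jv_j$. The row and (5) become, respectively,

$$z+\lambda\le\sum_{j\in L\cup\{0\}}|r_j|d_j+s\qquad\text{and}\qquad\sum_{\mathrm U}g(r_j)v_j\le\lambda(h-1)+s .$$

The row gives $s\ge(z+\lambda-A_h)^+$. Hence $\lambda(h-1)+s\ge g(z)$, and (5) is valid by Lemma 4.

For $j\in L$, the point $e_0+e_j$ is a witness. For $j\in R$, take $v_0=1$ and $v_j=\min\{1,\lambda/|r_j|\}$, and use $y^*$ if necessary to reach $s=\lambda$.

Now let $v_j$ have type U, and let $B$ be the largest value of $s$ attainable with the preceding variables. Every value in $[0,B]$ is attainable, because $y^*$ has range at least $\lambda$ and the 0-1 members of $R$ have $|r_i|<\lambda$. Take the largest minimizer $h$ in (4) at $z=r_j$, and let $s=(r_j+\lambda-A_h)^+$. If $h=m$, then $s\le B$ by (2). If $h<m$, then $s<\lambda\le B$, since otherwise $h+1$ would also be a minimizer. A witness is given by $v_j=1$, this value of $s$, and $d_i=1$ for exactly the $h$ largest numbers $|r_i|$. Lemma 1 proves the claim. □

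*Example 1 (continued).* The order $v_4,v_1,v_2,v_5,v_6,v_3$ follows CDU. Here $\lambda=3$, the numbers defining $g$ are $7,7,5,5,5$, and $g(11)=3$. The lifted cut is $3v_0-3v_1-3v_2+3v_3-5v_4-3v_5-3v_6\le0$. □

### 3.3 Words of Form (III)

**Proposition 3.** *An admissible order that follows a word of form (III) can be lifted in polynomial time.*

*Proof.* If the first variable has type U, or has type C with $|r_1|<a-f$, its coefficient is zero. We delete it and repeat. If the first remaining variable has type D, no U variable is left and Proposition 2 applies. So assume that it is a continuous variable $y^*$ with $|r_1|\ge a-f$. We also delete all U variables with $r_j\le f$.

Let $L$ consist of $0$ and the indices of the U variables. Define $g$ from $\mu=f$ and the numbers $r_j$, $j\in L$. With $s=\sum_{\mathrm C}|r_j|v_j$, we claim that the lifted cut is

$$\sum_{j\in L}(r_j-f)v_j-s\le\sum_{j\text{ of type D}}\big(|r_j|-g(|r_j|)\big)v_j. \tag{6}$$

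Consider a feasible point at which $h$ members of $L$ equal 1, and let $A\le A_h$ be the sum of their entries $r_j$. Put $z=\sum_{\mathrm D}|r_j|v_j$. Then $s\ge(A-f-z)^+$, so

$$A-hf-s\le\min\{A_h,z+f\}-hf=z-\big[f(h-1)+(z+f-A_h)^+\big]\le z-g(z).$$

By Lemma 4, (6) is valid.

The continuous variables have the same witnesses as in Proposition 2. For a U variable take $v_j=1$ and $s=r_j-f$. This value of $s$ is attainable by (2), since no D variable precedes $v_j$.

For a D variable, let $h$ be the smallest minimizer in (4) at $z=|r_j|$. Set $v_j$ and the $h$ members of $L$ with the largest entries to 1, and take $s=(A_h-f-z)^+$. This point is tight, and it remains to check that $s$ is attainable. If $h=0$, then $s=0$. If $h\ge1$ and $s\ge a_h-f$, then $A_{h-1}\ge z$, so $h-1$ would also be a minimizer. Hence $s<a_h-f$. The preceding continuous variables have total range at least $a_h-f$, by (2) or by the choice of $y^*$. Lemma 1 proves the claim. □

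Lemma 3 and Propositions 1–3 prove Theorem 1(i).

## 4 NP-Hard Lifting Orders

We construct a row and an explicit inequality for which every variable has a witness. By Lemma 1, lifting returns this inequality exactly when it is valid. We arrange that it is valid exactly when a subset sum instance has no solution.

### 4.1 Subset Sums of a Convex Sequence

An instance of *Convex Subset Sum* consists of integers $0=c_0<c_1<\dots<c_q<E$ whose differences $\delta_i=c_i-c_{i-1}$ are nondecreasing. A solution is a set $K\subseteq\{1,\dots,q\}$ with $\sum_{i\in K}c_i=E$.

**Lemma 5.** *Convex Subset Sum is NP-hard.*

*Proof.* Let positive integers $b_1,\dots,b_m$ and a target $1\le T\le\sum b_t$ be an instance of Subset Sum [7]. Put $M=1+\sum b_t$ and $q=7m+6$. Let $c_i=Mi^2+b_t$ if $i=7t$ with $1\le t\le m$, and $c_i=Mi^2$ otherwise. The first and second differences of this sequence are positive. Set

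$$E=T+M\sum_{t=1}^m\big[(7t+1)^2+(7t+2)^2+(7t+6)^2\big]>c_q.$$

We use the classical identity

$$x^2+(x+4)^2+(x+5)^2=(x+1)^2+(x+2)^2+(x+6)^2.$$

Given a subset with sum $T$, put $7t,7t+4,7t+5$ in $K$ if $b_t$ is chosen, and $7t+1,7t+2,7t+6$ otherwise. Then $K$ is a solution. Conversely, reducing a solution modulo $M$ gives $\sum_{7t\in K}b_t=T$. □

### 4.2 The Tableau Row

Fix an instance of Convex Subset Sum and a sign $\sigma\in\{-1,1\}$. Put

$$\lambda=E+1,\qquad a=4qE,\qquad H=2q^2,\qquad \kappa=(1+\sigma)/2 .$$

There is one continuous variable $y$. Each 0-1 variable carries three integers $h_j,\theta_j,\ell_j$.

| Variables | $h_j$ | $\theta_j$ | $\ell_j$ |
|---|---|---|---|
| $v_0$ | $1$ | $0$ | $0$ |
| $(q+1)H$ *fillers* | $\sigma$ | $0$ | $0$ |
| *small helper* $i$, for $1\le i\le q$ | $-\sigma$ | $\delta_i$ | $0$ |
| $q+1$ *large helpers* | $-\sigma H$ | $E-1$ | $0$ |
| *item* $i$, for $1\le i\le q$ | $\sigma(H+i+\kappa)$ | $-(E-1)-c_i$ | $c_i$ |

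The row is

$$\sum_j(ah_j+\theta_j-\ell_j)v_j-ay\le a-\lambda, \tag{7}$$

and the candidate inequality, which we also write as $pv\le0$, is

$$\sum_j(\lambda h_j-\ell_j)v_j-ay\le0. \tag{8}$$

The entry of $v_j$ in (7) has the sign of $h_j$. For a given point, write $s=ay$, $h=\sum h_jv_j$, $\theta=\sum\theta_jv_j$ and $\ell=\sum\ell_jv_j$. Then (7) and (8) read, respectively,

$$s\ge a(h-1)+\lambda+\theta-\ell\qquad\text{and}\qquad s\ge\lambda h-\ell. \tag{9}$$

**Proposition 4.** *Inequality (8) is valid for $S$ if and only if the instance has no solution. A feasible point that violates (8) uses at least one item, and the violation is at most 1.*

*Proof.* Let $K$ be a solution. Set to 1 the variable $v_0$, the items in $K$, $|K|+1$ large helpers and $H-\sum_{i\in K}(i+\kappa)\ge0$ fillers. Set all other variables to 0. Then $h=1$, $\theta=-1$, $\ell=E$ and $s=0$. By (9), this point is feasible and violates (8).

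Conversely, suppose a feasible point violates (8). By (9),

$$\lambda h-\ell>s\ge0\qquad\text{and}\qquad(a-\lambda)(h-1)+\theta<0.$$

The first inequality gives $h\ge1$. Since $\theta>-2qE\ge-(a-\lambda)$, the second gives $h\le1$. Hence

$$h=1,\qquad\ell\le E,\qquad\theta<0.$$

Let $K$ be the set of items used, so that $\ell=\sum_{i\in K}c_i$. Since $\theta<0$, the set $K$ is nonempty. Suppose the point uses $u$ fillers, $m$ small helpers and $t$ large helpers. The equation $h=1$ gives

$$m=u+H(|K|-t)+\sum_{i\in K}i+\big[\kappa|K|-\sigma(1-v_0)\big].$$

The bracket is nonnegative for both values of $\sigma$. Since $m\le q<H$, it follows that $t\ge|K|$. Any $m$ of the differences $\delta_i$ sum to at least $c_m$, so

$$0>\theta\ge c_m+(t-|K|)(E-1)-\ell. \tag{10}$$

If $t=|K|$, then $m\ge\sum_{i\in K}i$. An increasing convex sequence with $c_0=0$ is superadditive, so $c_m\ge\ell$, which contradicts (10). Therefore $t>|K|$, and (10) gives $\ell>E-1$. Thus $\ell=E$ and $K$ is a solution. The violation is $\lambda-E-s\le1$. □

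### 4.3 The Five Words

**Proposition 5.** *For each word in (3) there are a sign $\sigma$, a complementation of variables that preserves the forms (1) and $pv\le0$, and a partition into four blocks following the word, with these properties. The last block consists of the items. Every variable has a witness for (8) that uses only this variable, $v_0$, and variables of earlier blocks.*

*Proof.* By (9), two kinds of points are feasible and tight for (8):

- (a) points with $h=0$, $\ell=0$, $\theta\le E$ and $s=0$;
- (b) points with $h=1$, $\theta=0$, $\ell\le\lambda$ and $s=\lambda-\ell$.

We describe such a point by listing its 0-1 variables that equal 1.

| Variable | 0-1 variables equal to 1 | Kind |
|---|---|---|
| $y$ | $v_0$ | (b) |
| filler, $\sigma=-1$ | itself and $v_0$ | (a) |
| filler, $\sigma=1$ | itself | (b) |
| small helper | itself and one filler | (a) |
| large helper | itself and $H$ fillers | (a) |
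| item $i$ | itself, one large helper, small helpers $1,\dots,i$, and $v_0$ if $\sigma=-1$ | (b) |

*The words CDUD, DCUD and DUCD.* Take $\sigma=-1$. The fillers, helpers and items form blocks of types D, U and D. The witnesses of the fillers and helpers do not use $y$, and the witness of $y$ uses neither fillers nor helpers. So $y$ may be placed before, between or after the first two blocks.

*The word CUDU.* Take $\sigma=1$. The blocks are $y$, the fillers, the helpers and the items.

*The word DUCU.* Take $\sigma=1$ and complement all fillers and all large helpers. Their coefficients sum to $0$ in (8) and to $(q+1)(E-1)$ in (7). Hence (8) keeps its zero right-hand side, and that of the row becomes

$$f=a-\lambda-(q+1)(E-1)=(3q-2)E+q,$$

which satisfies $E\le f<a$. The complemented fillers have entry $-a$, and the complemented large helpers have entry $aH-(E-1)$.

The first block consists of the complemented fillers and the small helpers. Each of them, together with $v_0$, gives a tight point at which the left side of the row is at most $E$. The second block consists of the complemented large helpers. Each of them, together with $H$ complemented fillers, gives a tight point at which the left side is negative. The third block is $y$, and the fourth consists of the items. For these two blocks we keep the points in the table. In the new coordinates they use, besides the variable itself, only $v_0$ and earlier blocks. □

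The next theorem allows the last block to be lifted in any manner, including simultaneously.

**Theorem 2.** *For each word in (3), the following problem is NP-hard, even for rows with one continuous variable and full-dimensional $P$. Given an admissible order that follows the word, find a facet $\pi v\le0$ of $P$ that agrees with the lifted cut on $v_0$ and the first three blocks. On the hard instances, the coefficients in these blocks do not depend on the order inside the blocks.*

*Proof.* We use the row and blocks of Proposition 5, which can be constructed in polynomial time. The origin and the witnesses span the hyperplane $pv=0$. The feasible point with $y=1$ and all other variables zero lies off this hyperplane, so $P$ is full-dimensional.

By Proposition 4, (8) is valid when the items are zero. Take $\pi_0=\lambda$. By Lemma 1, the first three blocks receive the coefficients of $p$, whatever their internal order.

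Let $\pi v\le0$ be a facet with these coefficients. The witnesses of the items give $\pi\le p$. If the instance has no solution, then $\pi v\le pv\le0$ on $S$. The facet then lies in the hyperplane $pv=0$, so $\pi=p$. If the instance has a solution, then (8) is invalid, so $\pi\ne p$. Comparing $\pi$ with $p$ therefore decides Convex Subset Sum. □

Every order inside the blocks yields such a facet. Since blocks may be empty, hardness passes to every word that contains one of the words (3). This proves Theorem 1(ii).

### 4.4 Consequences for the Simplex-Based Algorithm

**Corollary 1.** *Computing the lifted cut is NP-hard after either of the following changes to the order $M_1,M_0^<,N_1,N_0,M_0^>$ of [12], even if the order inside each set is free.*

*(i) The sets $M_1$ and $N_1$ are exchanged, both in the order and in the definition of $M_0^<$.*

*(ii) The set $M_0^<$ is redefined as $\{j\in M_0\mid r_j\le\tau\}$, where the input includes a threshold $\tau$ below the value $f+\sum_{j\in M_1}|r_j|$ used in [12].*

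*Proof.* For $\sigma=1$, every item has an entry larger than $aH\ge2a$. In the CUDU instance, the fillers satisfy (2) once $y$ has been lifted, and the items do not. This proves (i).

In the DUCU instance take $\tau=aH$. This threshold separates the complemented large helpers from the items. It is below the threshold of [12], to which the complemented fillers alone contribute $(q+1)aH$. This proves (ii). □

The cuts of [12] do not in general dominate Gomory's. One might hope for a polynomial scheme whose facets do. In mixed integer rounding form [10], and with $\lambda=a-f$, Gomory's cut for (1) is $\gamma v\le0$. Here $\gamma_j=r_j$ for variables of type C, and

$$\gamma_j=\lambda\lfloor r_j/a\rfloor+\big(r_j-a\lfloor r_j/a\rfloor-f\big)^+$$

for 0-1 variables. We say that an inequality *dominates* this cut if it cuts off every point of the linear relaxation of $S$ with $\gamma v>0$.

**Corollary 2.** *It is NP-hard to find a facet of $P$ that dominates Gomory's cut, even for rows with one continuous variable for which such a facet exists.*

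*Proof.* Use the CDUD instance. For variables other than items, $\gamma_j=p_j$. Item $i$ has entry $ah_j-(E-1+2c_i)$, where $\lambda\le E-1+2c_i<a$. Hence $\gamma_j=\lambda(h_j-1)\le p_j-1$ for the items.

The lifted cut has coefficients at most those of $p$, and (8) is violated by at most 1 on $S$. So each item receives a coefficient of at least $p_j-1$, and the lifted cut is a dominating facet.

Now take any dominating facet. Let $v\in S$ satisfy $\gamma v=0$. The points of the open segment from $v$ to $v^*$ violate Gomory's cut, so the facet is tight at $v$. This applies to the origin and to the witnesses of the first three blocks. The facet therefore has the form $\pi v\le0$, and $\pi_0>0$ because it cuts off $v^*$. After scaling to $\pi_0=\lambda$, the witnesses force $\pi_j=p_j$ on the first three blocks. The proof of Theorem 2 now applies. □

## 5 The Cost of Alternation

For $k$ blocks of 0-1 variables, Proposition 1 gives the bound $O(n^k)$. We show that, under SETH, this exponent is within one of optimal. The growth of coefficients under alternation is due to Gu (see [2,4]) and is also the starting point of Chen and Dai. We use the following result.

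**Theorem 3 ([1]).** *Assuming SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum with $q$ numbers and target $T$ cannot be solved in time $O(T^{1-\varepsilon}2^{\delta q})$.* □

**Theorem 4.** *Fix $k\ge3$ and $0<\varepsilon<1$. Assuming SETH, the lifted cut for the word $\mathrm{DUDU}\cdots$ of length $k$ cannot be computed in time $O(n^{k-1-\varepsilon})$. This holds even if the entries of the row are $O(n^k)$ in absolute value and the order inside each block is free.*

*Proof.* Let $b_1,\dots,b_q\le T$ be positive integers. Put $\beta=\lceil T^{1/(k-1)}\rceil$ and $\sigma=(-1)^k$. We assign a level $h_j$ to every variable. The variable $v_0$ has level 1. Block $i<k$ consists of $\beta$ fillers of level $(-1)^i\beta^{i-1}$. Block $k$ consists of $q$ items, of levels $\sigma b_1,\dots,\sigma b_q$.

For $i<k$ and every integer $0\le t\le\beta^i$, some set of fillers from blocks $1,\dots,i$ has total level $(-1)^it$. This is clear for $i=1$. For $i>1$, take $\lceil t/\beta^{i-1}\rceil$ fillers from block $i$ and cancel the excess, which is less than $\beta^{i-1}$, by induction.

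Let $A$ consist of $v_0$ and a set of fillers of total level $-\sigma T$. Put $\theta_j=-1$ on $A$, $\theta_j=1$ on the other fillers, and $\theta_j=0$ on the items. With $M=(k-1)\beta+2$, consider the row

$$\sum_j(Mh_j+\theta_j)v_j\le M-|A|.$$

It has the form (1), because $2\le|A|\le M-1$, and its entries have the signs of the levels.

Let $h=\sum h_jv_j$. Let $\Delta$ be the number of coordinates, among $v_0$ and the fillers, in which $v$ differs from the incidence vector of $A$. The row reads $M(h-1)+\Delta\le0$, and $0\le\Delta<M$. So a point is feasible exactly when $h\le0$, or $h=1$ and $\Delta=0$. It follows that the inequality $h\le0$ is invalid if and only if some of the numbers $b_t$ sum to $T$.

Every variable has a witness for this inequality that uses no other variable of its block. A filler of block 1 is paired with $v_0$. A filler of block $i>1$ is combined with all fillers of block $i-1$. An item is combined with fillers of the opposite total level. By Lemma 1, the lifted cut is $h\le0$ exactly when the Subset Sum instance has no solution.

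Since $n=q+(k-1)\beta$, an algorithm as in the statement would solve Subset Sum in time $O(q^kT^{1-\varepsilon/(k-1)})$. This contradicts Theorem 3. □

## 6 Conclusions

Unless P = NP, the three families of Lemma 3, preceded by any number of U blocks, are the only fixed block patterns for which tableau cuts can always be lifted in polynomial time. Every pattern with three blocks is tractable. The order of [12] uses a fourth block, and it remains tractable because of the particular threshold that defines this block.

Our NP-hardness results concern exact coefficients and use rows with large entries. They do not exclude good approximate lifting for the five hard words. For $k\ge3$ alternating blocks, a factor of about $n$ remains between Proposition 1 and Theorem 4.
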